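# Tensor Methods Must Be Discontinuous to Outperform Cubic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive regularization methods of order $p$ (AR$p$) find a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-(p+1)/p})$ evaluations, in any dimension. For $p\ge3$ the minimizers of their models can jump, and these jumps are a known source of inefficiency in practice. We ask whether another design could keep the rate and avoid the jumps, and show that none can. Every deterministic method whose iterates depend continuously on the objective needs $\Omega(\varepsilon^{-3/2})$ iterations, even if it knows the objective completely and the derivatives of all orders are bounded. Under the standard assumptions of AR3, we construct a continuous method that matches this bound up to an absolute constant. Under those of AR$p$ with $p\ge4$, continuous methods have no dimension-free complexity bound at all. Finally, choosing among logarithmically many continuous steps per iteration restores the optimal rate for $p=3$, whereas for $p\ge4$ such a list of steps must grow with the dimension.

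## 1 Introduction

We study deterministic methods for
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth, bounded below and possibly nonconvex. The task is to find an *$\varepsilon$-stationary point*, one with $\|\nabla f(x)\|\le\varepsilon$. Let $\mathcal F_p(\Delta,L)$ be the class of $C^p$ functions for which $f(0)-\inf f\le\Delta$ and $\nabla^pf$ is $L$-Lipschitz. The AR$p$ method [3] obtains its step by approximately minimizing
$$t(s)+\frac{\sigma}{p+1}\|s\|^{p+1},$$
where $t$ is the Taylor expansion of order $p$ at the current point. With suitable parameters it needs $O(K_p)$ evaluations, where
$$K_p=\Delta L^{1/p}\varepsilon^{-(p+1)/p}.$$
No method based on derivative evaluations has a better dimension-free bound [6].

Cartis, Hauser, Liu, Welzel and Zhu [7] observed that this subproblem changes character at $p=3$. For $p\le2$, one curve of model minimizers covers all $\sigma>0$. For $p\ge3$ there may be no such curve, and then the step has to jump as $\sigma$ varies. They separate persistent from transient minimizers, and improve AR3 by rejecting steps that appear transient.

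This raises the question of whether the jumps can be designed away. One could try another regularizer, a convexified model with a unique minimizer, a fixed number of smooth inner iterations, or momentum. We treat all such attempts at once:

> How fast can a method be if its iterates depend continuously on the objective?

The answer is that it cannot improve on the exponent $3/2$ of cubic regularization. The worst-case advantage of tensor methods therefore depends on their discontinuities.

**Existing literature.** The rate $\varepsilon^{-3/2}$ is due to Nesterov and Polyak [10], and its extension to order $p$ to Birgin et al. [3]. The lower bounds of Carmon et al. [6] hide information from the method, and their exponent tends to one as $p$ grows. Our lower bounds hide nothing, and their exponent does not decrease with $p$. Following [7], Welzel et al. [14] showed that the choice of model minimizer also affects the local rate of AR$p$. Tensor methods with convex models are developed in [1, 9].

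Counting the branchings that topology forces on an algorithm goes back to Smale [13]. The closest result in optimization is that of Kontogiannis, Panageas and Pollatos [8]. They show that, unless PLS = CLS, no continuous polynomial-time update rule has only approximate *second-order* stationary points as its approximate fixed points. Our bounds are unconditional and concern first-order points. Gradient descent finds such points continuously, so the issue here is the rate.

**Contributions.**

- We prove a sharp interpolation theorem for partial derivatives in high dimension. It implies that continuous methods need $\Omega(\varepsilon^{-3/2})$ iterations under any amount of smoothness.
- We determine their optimal complexity on $\mathcal F_3(\Delta,L)$ in all three parameters. It is $\Theta(K_3^{9/8})$.
- We show that for $p\ge4$ their complexity must depend on $d$, and that a polynomial dependence suffices.
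- We show that a dimension-free number of continuous trial steps per iteration recovers the optimal rate for $p=3$, and that no such list of steps exists for $p\ge4$.

### 1.1 Continuous methods

We give $C^\infty(\mathbb R^d)$ the topology of uniform convergence of each derivative on compact sets.

**Definition 1.1.** A *method* for a class $\mathcal F$ on $\mathbb R^d$ is a sequence of maps $x_1,x_2,\ldots\colon\mathcal F\to\mathbb R^d$, which may depend on $\mathcal F$ and $\varepsilon$. Its *complexity* is the least $N$ such that, for every $f\in\mathcal F$, one of $x_1(f),\dots,x_N(f)$ is $\varepsilon$-stationary.

The method is *continuous* if every $x_k$ is continuous on $\mathcal F\cap C^\infty(\mathbb R^d)$. It is a *continuous $p$th-order method* if $x_1=0$ and $x_{k+1}$ is a continuous function of the values and first $p$ derivatives of $f$ at $x_1,\dots,x_k$.

By induction, a continuous $p$th-order method is continuous. A general continuous method may use all of $f$ and may increase the objective.

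**Theorem 1.2.** *Let $K_p\ge100$. Let $N_p$ be the supremum over $d$ of the least complexity of a continuous method for $\mathcal F_p(\Delta,L)$. Then, with absolute implied constants,*
$$N_2=\Theta(K_2),\qquad N_3=\Theta(K_3^{9/8})=\Theta(\Delta^{9/8}L^{3/8}\varepsilon^{-3/2}),\qquad N_p=\infty\quad(p\ge4).$$
*If positive Lipschitz constants are prescribed for all of $\nabla f,\dots,\nabla^pf$, the corresponding quantity is $\Theta(\varepsilon^{-3/2})$ as $\varepsilon\to0$, for every $p\ge2$. The upper bounds are attained by continuous $p$th-order methods that never increase $f$.*

**Remark 1.3.** A stopping test does not avoid the lower bounds. Suppose that $x_k$ is defined and continuous only where $\gamma_k=\min_{j<k}\|\nabla f(x_j)\|>\varepsilon$. Multiply $x_k$ by a continuous function of $\gamma_k$ that is $0$ below $3\varepsilon/2$ and $1$ above $2\varepsilon$, and extend it by zero. The new method is continuous and has the same first $2\varepsilon$-stationary iterate.

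**Structure of the paper.** Section 2 reduces lower bounds to an interpolation problem and treats $p\ge4$. Section 3 proves the $\varepsilon^{-3/2}$ bound, and Section 4 gives the upper bounds. Section 5 allows a choice between several continuous steps. The proofs of the upper bounds are in Appendix A.

**Notation and definitions.** Norms are Euclidean norms or the induced norms of multilinear forms, and $\|s\|_A^2=s^\top As$. The $i$th entry of $y_k$ is $y_{k,i}$, and $|y|$ is the vector of absolute values of the entries of $y$. A symmetric matrix is split as $H=H_+-H_-$, with $H_\pm\succeq0$ and $H_+H_-=0$. The symbol $C_n$ denotes a constant that depends only on $n$ and may change between occurrences.

## 2 From continuous methods to fixed lists of points

On a convex class, it suffices to defeat every list of points that is announced in advance. We assign the $k$th coordinate to the $k$th point, so that failure at that point follows from a linear inequality in $f$. The next lemma is an instance of the Fan–Browder fixed point theorem [4], and we include the standard proof.

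**Lemma 2.1.** *Let $\mathcal G\subset C^\infty(\mathbb R^d)$ be convex and compact. Suppose that for all $y_1,\dots,y_d\in\mathbb R^d$ there is a $\varphi\in\mathcal G$ with $\partial_k\varphi(y_k)>\varepsilon$ for $k=1,\dots,d$. Then for all continuous maps $x_1,\dots,x_d\colon\mathcal G\to\mathbb R^d$ there is an $f\in\mathcal G$ with $\partial_kf(x_k(f))>\varepsilon$ for $k=1,\dots,d$.*

*Proof.* The open sets
$$U_\varphi=\{f\in\mathcal G:\partial_k\varphi(x_k(f))>\varepsilon\text{ for all }k\},\qquad\varphi\in\mathcal G,$$
cover $\mathcal G$. Take a finite subcover $U_{\varphi_1},\dots,U_{\varphi_m}$ and a subordinate partition of unity $\pi=(\pi_1,\dots,\pi_m)$. By Brouwer's theorem, the map $\lambda\mapsto\pi(\sum_i\lambda_i\varphi_i)$ has a fixed point $\lambda$ in the simplex. The function $f=\sum_i\lambda_i\varphi_i$ lies in $U_{\varphi_i}$ whenever $\lambda_i>0$. Averaging the corresponding inequalities proves the claim. ∎

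**Theorem 2.2.** *Let $p\ge4$ and $\Delta,L,\varepsilon>0$. Every continuous method for $\mathcal F_p(\Delta,L)$ on $\mathbb R^d$ has complexity greater than $d$. This remains true for the subclass of polynomials of degree at most four.*

*Proof.* For $a\in\mathbb R$, the quadratic
$$P_a(z)=1+\frac{(z-a)(1+az)}{1+a^2}=1+\frac{a}{1+a^2}(z^2-1)+\frac{1-a^2}{1+a^2}\,z$$
satisfies $P_a(a)=P_a'(a)=1$. Its coefficients are at most $3/2$ in absolute value. Given $y_1,\dots,y_d$, put $R=\Delta/(3d\varepsilon)$, $a_k=y_{k,k}/R$ and
$$\varphi(z)=\frac{\Delta}{3d}\sum_{k=1}^dP_{a_k}(z_k/R)^2.$$
Then $\varphi\ge0$, $\varphi(0)\le\Delta$ and $\partial_k\varphi(y_k)=2\varepsilon$. The coefficients of $\varphi$ are bounded independently of the $y_k$. The closed convex hull of these polynomials is therefore a compact subset of $\mathcal F_p(\Delta,L)$, and Lemma 2.1 applies. ∎

## 3 The $\varepsilon^{-3/2}$ barrier

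The polynomials above have large derivatives of low order. This section shows how much of the obstruction remains when every derivative is bounded.

**Theorem 3.1.** *There are absolute constants $\ell_0,\ell_1,\ldots>0$ with the following property. For every $d$ and all $y_1,\dots,y_d\in\mathbb R^d$, there is a $\varphi\in C^\infty(\mathbb R^d)$ such that*
$$\sup_z\|\nabla^n\varphi(z)\|\le\ell_n\quad(n\ge0),\qquad\partial_k\varphi(y_k)>d^{-2/3}\quad(k=1,\dots,d).$$

**Corollary 3.2.** *For $a,R>0$, let $\mathcal G(a,R)$ consist of the smooth functions on $\mathbb R^d$ with $\|\nabla^nf\|\le a\ell_nR^{-n}$ everywhere, for all $n\ge0$. If $d\le(a/(R\varepsilon))^{3/2}$, every continuous method for $\mathcal G(a,R)$ has complexity greater than $d$.*

*Proof.* The class is convex, and it is compact by the Arzelà–Ascoli theorem. Apply Theorem 3.1 to the points $y_k/R$. The function $a\varphi(\cdot/R)$ then satisfies the hypothesis of Lemma 2.1. ∎

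The following example explains both the exponent and the construction.

**Example 3.3 (A staircase).** Let $y_k=(b,\dots,b,0,-b,\dots,-b)$, with the zero in position $k$. These are the midpoints of the edges of a path between opposite corners of $[-b,b]^d$. Applying the midpoint rule on each edge gives
$$2b\sum_k\partial_k\varphi(y_k)\le2\ell_0+d\,\ell_3b^3/3.$$
Taking $b=d^{-1/3}$ shows that the order $d^{-2/3}$ in Theorem 3.1 cannot be improved.

One might expect higher smoothness to permit longer edges, and so to give a smaller bound. However, for $b\ge d^{-1/3}$ the cubic $d^{-2/3}\sum_i(z_i-z_i^3/b^2)$ has bounded coefficients, vanishes at every $y_k$, and has $k$th partial derivative $d^{-2/3}$ there. Its derivatives above order three are zero.

This cubic vanishes because the entries have magnitude $b$ or $0$; their signs play no role. We therefore group arbitrary points by the magnitudes of their entries, treat each group separately, and glue the results.

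### 3.1 Neutral functions

Translating all points by $-(y_{1,1},\dots,y_{d,d})$, we may assume that $y_{k,k}=0$ for every $k$. Put
$$h=d^{-1/3},\qquad\Lambda=3\log d.$$
We may also assume that
$$\Lambda\ge8,\qquad h\le\Lambda^{-8}.\tag{3.1}$$
Only finitely many $d$ violate (3.1). For those, $\varphi=2\sum_i\sin z_i$ works after enlarging the $\ell_n$.

**Definition 3.4.** A smooth function $u$ is *neutral* if $\partial_ku(y_k)=0$ for all $k$.

Any function $\omega(z_i)$ with $\omega'(0)=0$ is neutral, and so is any smooth function of neutral functions. Gluing with neutral weights therefore adds no error to the derivatives we want to control.

Fix smooth functions $\psi,\chi\colon\mathbb R\to\mathbb R$ as follows:

- $\psi$ is nondecreasing, equals the identity on $[-1,1]$, and has zero derivative outside $[-2,2]$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

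We use two elementary facts. First, for $n\ge2$, the $n$th derivative of $\sum_i\omega_i(z_i)$ has norm $\max_i|\omega_i^{(n)}(z_i)|$. Second, the chain and product rules have dimension-free constants in our norms. In particular, let $Q\ge0$ and $0<\theta\le1$. If the derivatives of $F$ and $Q$ of each order $n\ge1$ are bounded by $C_n\theta$ on $\{Q\le2\}$, then
$$\|\nabla^n(\psi(F)\chi(Q))\|\le C_n\theta\quad\text{on }\mathbb R^d,\qquad n\ge1.\tag{3.2}$$

### 3.2 Separating points with different magnitudes

Write $j\sim k$ if $\big\||y_j|-|y_k|\big\|\le\Lambda$. The next proof passes from pairs of points to all points by a smoothed form of the max–min argument in the Stone–Weierstrass theorem.

**Lemma 3.5.** *There are positive neutral functions $w_1,\dots,w_d$ with sum $1$ such that $\|\nabla^nw_j\|\le C_nw_j$ for all $n$, and*
$$\sum_{j\sim k}w_j(y_k)\ge\tfrac12\qquad\text{for every }k.$$

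*Proof.* Let $j\not\sim k$ and $D=\big\||y_j|-|y_k|\big\|>\Lambda$. With the convention $0/0=0$, define
$$\xi_i=\frac{|y_{k,i}|-|y_{j,i}|}{|y_{k,i}|+|y_{j,i}|},\qquad F(z)=\frac1{D^2}\sum_i\xi_i(z_i^2-y_{j,i}^2),\qquad Q(z)=\frac1{D^2}\sum_i\xi_i^2z_i^2.$$
Then $F(y_j)=0$, $F(y_k)=1$, and $Q\le1$ at both points. On $\{Q\le2\}$, the gradients of these two quadratics have norm at most $3/D$, and their Hessians have norm at most $2/D^2$. By (3.2), the neutral function $G_{jk}=D\,\psi(F)\chi(Q)$ satisfies
$$G_{jk}(y_j)=0,\qquad G_{jk}(y_k)>\Lambda,\qquad\|\nabla^nG_{jk}\|\le C_n\quad(n\ge1).$$

Now set
$$E_j=\Big(1+\sum_{k\not\sim j}e^{G_{jk}}\Big)^{-1},\qquad w_j=\frac{E_j}{E_1+\dots+E_d}.$$
These functions are positive and neutral. The bounds $\|\nabla^nu\|\le C_nu$ hold for $u=e^{G_{jk}}$. They pass to sums of positive functions with the same constants, and to a reciprocal or a product of two functions with new constants. Hence they hold for $w_j$.

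Finally, $E_k(y_k)\ge1/d$, while $E_j(y_k)\le e^{-\Lambda}=d^{-3}$ for $j\not\sim k$. Thus $\sum_{j\not\sim k}w_j(y_k)\le1/d\le1/2$. ∎

### 3.3 Interpolating at points with similar magnitudes

**Lemma 3.6.** *For each $j$ there is a smooth $\varphi_j$ with $\|\nabla^n\varphi_j\|\le C_n$ for all $n\ge0$, such that $\partial_k\varphi_j(y_k)\ge0$ for all $k$, and $\partial_k\varphi_j(y_k)\ge h^2$ for $k\sim j$.*

*Proof.* Let $b=|y_j|$ and $\mathcal N=\{k:k\sim j\}$. The cubic of Example 3.3 can fail at a point that has a large entry in a coordinate where $b_i$ is small. We first isolate such points.

*Step 1: exceptional points.* Put $\beta=\Lambda^{-2}$. Call coordinate $i$ *narrow* if $b_i\le h\Lambda^2$. By (3.1), this implies $b_i\le\beta/2$. For $k\in\mathcal N$, say that $y_k$ *touches* $i$ if $i$ is narrow and $|y_{k,i}|\ge\beta$. Since $\big\||y_k|-b\big\|\le\Lambda$, each such point touches at most $4\Lambda^2/\beta^2=4\Lambda^6$ coordinates.

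Call a narrow coordinate *crowded* if more than $4\Lambda^8$ of these points touch it. By double counting, at most $d\Lambda^{-2}$ coordinates are crowded.

Let $\mathcal S$ be the set of $k\in\mathcal N$ for which $|y_{k,i}|\ge2\beta$ in some narrow, uncrowded coordinate. Choose one such coordinate $i(k)$ for each $k\in\mathcal S$. Note that $i(k)\ne k$, because $y_{k,k}=0$.

*Step 2: the points in $\mathcal N\setminus\mathcal S$.* Let $c_i=h^2/b_i^2$ if $b_i\ge h$ and $i$ is not crowded, and let $c_i=0$ otherwise. Thus $0\le c_i\le1$. Define
$$F(z)=\sum_i(h^2z_i-c_iz_i^3),\qquad Q(z)=\sum_ic_i^2z_i^4,\qquad u=5\,\psi(F/5)\,\chi(Q).$$
On $\{Q\le2\}$ we have $\|\nabla F\|\le h^2\sqrt d+3\sqrt Q$, $\|\nabla Q\|\le4Q^{3/4}$ and $\sqrt{c_i}\,|z_i|\le2^{1/4}$. The last inequality bounds all higher derivatives of $F$ and $Q$. Since $h^2\sqrt d=\sqrt h$, (3.2) gives $\|\nabla^nu\|\le C_n$. As $Q$ is neutral,
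$$\partial_ku(y_k)=h^2\,\psi'(F(y_k)/5)\,\chi(Q(y_k))\ge0\qquad\text{for all }k.\tag{3.3}$$

Fix $k\in\mathcal N\setminus\mathcal S$ and write $|y_k|=b+e$, so that $\|e\|\le\Lambda$. We claim that
$$c_i|e_i|\le2\beta\qquad\text{for all }i.\tag{3.4}$$
If $i$ is crowded, then $c_i=0$. If $i$ is narrow and uncrowded, then $|y_{k,i}|$ and $b_i$ both lie in $[0,2\beta]$. If $i$ is not narrow, then $c_i\le\Lambda^{-4}$ and $|e_i|\le\Lambda$. This proves (3.4).

A term of $F(y_k)$ with $c_i=0$ has absolute value at most $h^2b_i+h^2|e_i|$. Moreover,
$$h^2\sum_{c_i=0}b_i\le h^2\big(dh+d\Lambda^{-2}\cdot h\Lambda^2\big)=2.$$
A term with $c_i>0$ has absolute value
$$c_i(b_i+e_i)\,|e_i|\,(2b_i+e_i)\le2h^2|e_i|+3he_i^2+c_i|e_i|^3.$$
Summing, and using (3.1) and (3.4), we obtain
$$|F(y_k)|\le2+2\sqrt h\,\Lambda+3h\Lambda^2+2\beta\Lambda^2\le5.$$
Similarly,
$$Q(y_k)\le8\sum_ic_i^2(b_i^4+e_i^4)\le8h+32\beta^2\Lambda^2\le1.$$
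So the derivative in (3.3) equals $h^2$ for these $k$.

*Step 3: the points in $\mathcal S$.* Let $\omega=1-\chi(\cdot/\beta)$ and
$$V(z)=h^2\sum_{l\in\mathcal S}\omega(z_{i(l)})\sin z_l.$$
The factors $\omega(z_i)$ are neutral. Therefore $\partial_kV(y_k)$ equals $h^2$ for $k\in\mathcal S$, and $0$ for every other $k$.

At $y_k$ with $k\in\mathcal S$, the $l$th term vanishes unless $y_k$ touches $i(l)$. The point touches at most $4\Lambda^6$ coordinates, and each coordinate equals $i(l)$ for at most $4\Lambda^8$ indices $l$. Hence $|V(y_k)|\le16\Lambda^{14}h^2\le1$.

Each coordinate appears in at most $5\Lambda^8$ terms of $V$. For a unit vector $v$ and $n\ge1$, the Cauchy–Schwarz inequality gives
$$|\nabla^nV[v]^n|\le C_nh^2\Lambda^{2n}\sum_{l\in\mathcal S}(v_l^2+v_{i(l)}^2)^{1/2}\le C_nh^2\Lambda^{2n}\sqrt{5d\Lambda^8}\le C_n\Lambda^{2n+4}d^{-1/6}.$$
For each $n$, this is bounded independently of $d$. By polarization, so is $\|\nabla^nV\|$. The function $\varphi_j=u+\psi(V)$ therefore has all the required properties. ∎

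*Proof of Theorem 3.1.* Let $\varphi=3\sum_jw_j\varphi_j$. Since $\sum_j\|\nabla^nw_j\|\le C_n$, the product rule bounds each derivative of $\varphi$ by a constant depending only on its order. Since the weights are neutral,
$$\partial_k\varphi(y_k)=3\sum_jw_j(y_k)\,\partial_k\varphi_j(y_k)\ge\tfrac32h^2>d^{-2/3}.\qquad∎$$

## 4 Continuous methods with matching complexity

We now construct a continuous method with rate $\varepsilon^{-3/2}$. It cannot simply step along a leftmost eigenvector of the Hessian, since such a vector admits no continuous choice [8]. For $p=3$ there is a second difficulty: the class $\mathcal F_3(\Delta,L)$ places no bound on $\|\nabla^3f\|$.

At a point $x$, write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Put $T=\nabla^3f(x)$ if $p=3$, and $T=0$ if $p=2$. For $\mu>0$, define
$$A=H_++\mu I,\qquad q(s)=g^\top s+\tfrac12\|s\|_A^2+\tfrac16T[s]^3.\tag{4.1}$$
Removing the negative eigenvalues in this way is a classical modification of Newton's method [11, Section 3.4].

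**Algorithm 4.1 (Continuous convexified method, $p\in\{2,3\}$).** Let $M=L$ if $p=2$, and $M=30L^{3/4}\Delta^{1/4}$ if $p=3$. Put $\mu=\sqrt{M\varepsilon}$ and $r=\mu^{3/2}/(6M)$. Start at $x=0$ and repeat:

1. Evaluate the derivatives at $x$, and let $s$ minimize $q$ subject to $\|s\|_A\le r$.
2. Evaluate $\bar g=\nabla f(x+s)$.
3. Replace $x$ by $x+s-A^{-1}\bar g\,/\max\{2,\|\bar g\|_{A^{-1}}/r\}$.

Both $x$ and $x+s$ count as iterates. If the first step is short, the remaining gradient lies almost entirely in the negative eigenspace of $H$. The second step can then follow it for a long distance, without having to choose a sign.

**Theorem 4.2.** *Let $p\in\{2,3\}$ and $K_p\ge100$. On $\mathcal F_p(\Delta,L)$, Algorithm 4.1 is a continuous $p$th-order method that never increases $f$. Its complexity is at most $216\,\Delta M^{1/2}\varepsilon^{-3/2}+2$.*

The proof is in Appendix A.2.

*Proof of Theorem 1.2.* Theorem 4.2 gives the upper bounds, with its second-order version used when all Lipschitz constants are prescribed. Theorem 2.2 gives $N_p=\infty$ for $p\ge4$.

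For the remaining lower bounds, take $a=\Delta/(2\ell_0)$ and $R=(a\ell_{p+1}/L)^{1/(p+1)}$. Then $\mathcal G(a,R)\subset\mathcal F_p(\Delta,L)$, and Corollary 3.2 gives
$$N_p\ge\big(a/(R\varepsilon)\big)^{3/2}=c_pK_p^{3p/(2p+2)},$$
where $c_p>0$ depends only on $p$. The exponent is $1$ for $p=2$ and $9/8$ for $p=3$. If several Lipschitz constants are prescribed, take the largest of the corresponding values of $R$. ∎

The obstruction requires high dimension. In fixed dimension, continuity costs only a constant factor.

**Proposition 4.3.** *For every $p$ and $d$, some continuous $p$th-order method for $\mathcal F_p(\Delta,L)$ on $\mathbb R^d$ has complexity at most $\big(\binom{d+p}{p}+1\big)(16K_p+1)$.*

The proof is in Appendix A.3.

## 5 Choosing between continuous steps

Practical methods make discrete decisions, such as the pre-rejection test of [7]. We now ask whether such decisions can supply the necessary jumps while every trial step remains continuous.

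**Definition 5.1.** Consider a finite list of steps, each a continuous function of $\nabla f(x),\dots,\nabla^pf(x)$. The list *guarantees decrease $\delta>0$* if, whenever $f\in\mathcal F_p(\Delta,L)$ and $f(x)\le f(0)$, it contains a step $s$ such that either

- $f(x+s)\le f(x)-\delta$, or
- $f(x+s)\le f(x)$ and $\|\nabla f(x+s)\|\le\varepsilon$.

**Theorem 5.2.**

1. *Let $p=3$ and $K_3\ge60^4$. In every dimension, a list of $O(\log K_3)$ steps guarantees decrease $10^{-6}\Delta/K_3$. A suitable step can be identified from the Taylor expansion alone, so $O(K_3)$ evaluations suffice.*
2. *Let $p\ge4$. Every list that guarantees a positive decrease on $\mathbb R^d$ has more than $d$ steps.*

The proof is in Appendix A.4.

**Remark 5.3.** A bounded number of decisions over the whole run is not enough at order three. A method that makes $b$ binary choices between continuous rules always follows one of $2^b$ continuous methods. Interleaving these gives a single continuous method. By Theorem 1.2, a dimension-free complexity of $O(K_3)$ therefore requires $b\ge\frac18\log_2K_3-O(1)$.

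## 6 Conclusions

The discontinuities found in [7] appear at exactly the order where they become necessary. Continuous methods attain the optimal rate at order two, and additional smoothness does not improve their dimension-free exponent. At order three, a choice among a few continuous steps recovers the optimal rate. From order four on, the number of such steps must grow with the dimension.

These are worst-case statements about deterministic methods. The constants in Theorem 3.1 are large, and our upper bounds assume that the class parameters are known. The exact dependence on $d$ for $p\ge4$ remains open, as does the question of whether the logarithm in Theorem 5.2 is needed.

## A Theorem proofs

### A.1 Controlling the third derivative

Write $o(s)=g^\top s+\frac16T[s]^3$ for the odd part of the model (4.1). For $f\in\mathcal F_3(\Delta,L)$, the Taylor remainder is at most $L\|s\|^4/24$. Hence
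$$f(x+s)-f(x)\le q(s)=o(s)+\tfrac12\|s\|_A^2\qquad\text{if }L\|s\|^2\le\mu.\tag{A.1}$$
The next lemma is analogous to Nesterov's bound on the third derivative of a convex function [9]. The lower bound on $f$ takes the place of convexity.

**Lemma A.1.** *Let $f\in\mathcal F_3(\Delta,L)$ and $f(x)\le f(0)$. Put $\kappa=\sqrt{L\Delta}$ and $B=H_++\kappa I$. Then*
$$|T[u,v,w]|\le30\,\Delta^{-1/2}\|u\|_B\|v\|_B\|w\|_B.$$

*Proof.* If $\|s\|_B^2\le\Delta$, then $L\|s\|^2\le\kappa$. Applying (A.1) with $\mu=\kappa$ to $\pm s$ gives $|o(s)|\le\Delta+\frac12\|s\|_B^2$. For $\|s\|_B^2=\Delta$, it follows that
$$|T[s]^3|=8\,|o(s)-2o(s/2)|\le8\big(\tfrac32+\tfrac94\big)\Delta=30\Delta.$$
A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [2], which proves the claim. ∎

### A.2 Proof of Theorem 4.2

Consider a round that starts at a point with $f(x)\le f(0)$. We first show that, for $\|z\|_A\le2r$,
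$$-\tfrac13A\preceq T[z]\preceq\tfrac13A,\qquad\|\nabla^2f(x+z)-\nabla^2t(z)\|\le\mu/3.\tag{A.2}$$
Such a $z$ satisfies $\|z\|\le\mu/(3M)$, which settles the case $p=2$.

For $p=3$, the assumption $K_3\ge100$ gives $\mu\le\kappa$, so $B\preceq(\kappa/\mu)A$. Lemma A.1 then yields
$$|T[z,v,v]|\le M\mu^{-3/2}\|z\|_A\|v\|_A^2\le\tfrac13\|v\|_A^2.$$
Also $M^2\ge L\kappa$, so the Hessian error is at most $L\|z\|^2/2\le\mu^2/(18\kappa)\le\mu/3$. This proves (A.2).

On this ellipsoid, (A.2) and integration give
$$\nabla^2q\succeq\tfrac23A,\qquad\nabla^2f(x+z)\preceq2A,$$
$$f(x+z)-f(x)\le q(z),\qquad\|\nabla f(x+z)-\nabla t(z)\|\le\mu\|z\|.$$
In particular, the minimizer $s$ is unique. In the variable $A^{1/2}s$, it is the unique minimizer of a jointly continuous function over a fixed ball, so it depends continuously on the data. The other operations, including $H\mapsto H_+$, are also continuous.

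Strong convexity gives $f(x+s)\le f(x)-\frac13\|s\|_A^2$. Put $\gamma=\|\bar g\|_{A^{-1}}$. The second step has $A$-norm $\lambda=\min\{\gamma/2,r\}$, and it decreases $f$ by at least $\gamma\lambda-\lambda^2\ge\lambda^2$. So $f$ never increases. If $\|s\|_A=r$ or $\gamma\ge2r$, the round decreases $f$ by at least
$$r^2/3=\varepsilon^{3/2}/(108\sqrt M).$$

Otherwise $\nabla q(s)=0$, which means that $\nabla t(s)=-H_-s-\mu s$. Thus $\bar g=v+e$, where $v=-H_-s$ and $\|e\|\le2\mu\|s\|\le2\sqrt\mu\,r$. Since $Av=\mu v$,
$$\|v\|=\sqrt\mu\,\|v\|_{A^{-1}}\le\sqrt\mu\,\gamma+\|e\|\le4\sqrt\mu\,r.$$
Hence $\|\bar g\|\le6\sqrt\mu\,r=\varepsilon$. At most $108\,\Delta\sqrt M\,\varepsilon^{-3/2}$ rounds can precede such a round, and each round has two iterates. ∎

### A.3 Proof of Proposition 4.3

Let $r=(\varepsilon/(4L))^{1/p}$. On $\|s\|\le r$, the Taylor errors in the gradient and in the value are at most $\varepsilon/4$ and $\varepsilon r/8$, respectively.

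The polynomials $t-t(0)$ form a space of dimension $n=\binom{d+p}{p}-1$. Let $Z$ be the closed subset on which $\min_{\|s\|\le r}\|\nabla t(s)\|\le\varepsilon/2$. It is covered by the open sets
$$U_s=\{t:\|\nabla t(s)\|<3\varepsilon/4\},\qquad\|s\|\le r.$$

By [12], every open cover of a metric space of dimension at most $n$ is refined by a cover consisting of $n+1$ discrete families of open sets. Apply this to $Z$, and assign to each member a point $s$ whose set $U_s$ contains it. Within one family the closures are disjoint and locally finite. By Tietze's theorem, the assignment for that family extends to a continuous map on the whole space. This gives $n+1$ continuous steps, one of which reaches an $\varepsilon$-stationary point whenever $t\in Z$.

In each round, evaluate $f$ and its derivatives at the current point and at these $n+1$ trial points. Then move the current point by $s(r)$, where
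$$\dot s=-\nabla t(s)/\max\{\|\nabla t(s)\|,\varepsilon/2\},\qquad s(0)=0.$$
This step is continuous in $t$. If $t\notin Z$, it decreases $t$ by at least $\varepsilon r/2$, and hence $f$ by at least $\varepsilon r/4$. So at most $4\Delta/(\varepsilon r)\le16K_p$ rounds precede the first one with $t\in Z$. ∎

### A.4 Proof of Theorem 5.2

For part 2, suppose that a list guarantees decrease $\delta$. Use it at $x=0$ on $\mathcal F_p(\min\{\Delta,\delta/2\},L)$. No step can decrease $f$ by $\delta$, so the list always contains an $\varepsilon$-stationary point. Theorem 2.2 now gives the claim.

For part 1, we borrow the strategy of [5]: run an iteration designed for a well-behaved model, and extract a descent direction if it fails. Put $K=K_3$ and
$$r=(\varepsilon/L)^{1/3},\quad\mu=Lr^2,\quad\delta=Lr^4=\Delta/K,\quad\lambda=\sqrt\delta/108,\quad\eta=\lambda K^{-1/4},\quad J=\lceil\tfrac14\log_2K\rceil.$$
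Use the model (4.1) with this $\mu$. Inequality (A.1) holds on $\mathcal E=\{\|s\|_A\le\sqrt\delta\}$, and $\kappa/\mu=K^{1/2}$.

*The list.* Define $s_0=0$, $v_j=-A^{-1}\nabla q(s_j)$ and $s_{j+1}=s_j+v_j$. Direct expansion gives
$$\|v_{j+1}\|_A^2=-T[s_j+\tfrac12v_j,v_j,v_{j+1}],\tag{A.3}$$
$$q(s_{j+1})-q(s_j)=-\tfrac12\|v_j\|_A^2+\tfrac12T[s_j+\tfrac13v_j,v_j,v_j].\tag{A.4}$$
Call the arguments of $T$ in (A.3) and (A.4), for $j<J$, the *test triples*.

Let $\bar s_j$ minimize $q(s)+\frac\kappa2\|s-s_j\|^2$ over $\mathcal E$, and put $W=A+\kappa I$. For $s\in\mathcal E$, Lemma A.1 gives
$$|T[s,v,v]|\le30K^{-1/4}\|v\|_W^2\le\tfrac12\|v\|_W^2.$$
The Hessian of the minimized function is thus at least $W/2$ on $\mathcal E$. So $\bar s_j$ is unique and depends continuously on the data.

With $\hat u=\sqrt\delta\,u/\max\{\|u\|_A,\eta\}$, the list consists of:

- (a) $\pm\hat v_0/324$ and $\pm\hat v_0/648$;
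- (b) $(\pm\hat u\pm\hat v\pm\hat w)/3$ for each test triple $(u,v,w)$;
- (c) $\bar s_j$ and $\pm rH_-\bar s_j/\max\{\|H_-\bar s_j\|,\varepsilon/2\}$ for $0\le j\le J$.

These are $19J+7$ continuous steps. The three cases below depend only on $g$, $H$ and $T$.

*Case 1: $\|v_0\|_A\ge\lambda$.* The step $z=\hat v_0/324$ has $\|z\|_A=\lambda/3$ and $|g^\top z|\ge\lambda^2/3$. Since $8o(z/2)-o(z)=3g^\top z$, some step in (a) has $o\le-\lambda^2/9$. For that step, $q\le-\lambda^2/18\le-10^{-6}\delta$.

*Case 2: $\|v_0\|_A<\lambda$, and $|T[\hat u,\hat v,\hat w]|\ge27\delta$ for some test triple.* By the polarization identity, $48\,T[\hat u,\hat v,\hat w]$ is a signed sum of the eight values $T[\pm\hat u\pm\hat v\pm\hat w]^3$. So some step $z$ in (b) has $T[z]^3\le-6\delta$. As $z\in\mathcal E$,
$$q(z)\le\delta/108+\delta/2-\delta\le-\delta/3.$$

*Case 3: neither of the above.* Every test triple with $\|u\|_A\le2\lambda$ now satisfies
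$$|T[u,v,w]|\le\tfrac12\max\{\|v\|_A,\eta\}\max\{\|w\|_A,\eta\}.$$
By induction using (A.3) and (A.4), the norms $\|v_j\|_A$ at least halve, and $q(s_j)$ decreases, until a norm falls to $\eta$ or below. Since $2^{-J}\lambda\le\eta$, there is a $j\le J$ with
$$\|v_j\|_A\le\eta,\qquad\|s_j\|_A\le2\lambda,\qquad q(s_j)\le0.$$

Strong convexity gives $\|\bar s_j-s_j\|_W\le2\|\nabla q(s_j)\|_{W^{-1}}\le2\eta$. Hence $\|\bar s_j\|_A\le4\lambda$, so $\bar s_j$ is interior to $\mathcal E$ and $\|\bar s_j\|\le r/27$. Moreover, $q(\bar s_j)\le q(s_j)\le0$ and
$$\|\nabla q(\bar s_j)\|=\kappa\|\bar s_j-s_j\|\le2\eta\sqrt\kappa=\varepsilon/54.$$
With $v=H_-\bar s_j$, it follows that
$$\|\nabla f(x+\bar s_j)+v\|\le\varepsilon/54+\mu\|\bar s_j\|+L\|\bar s_j\|^3/6\le\varepsilon/2.$$

If $\|v\|\le\varepsilon/2$, the step $\bar s_j$ reaches an $\varepsilon$-stationary point without increasing $f$. Otherwise, Hölder's inequality in an eigenbasis of $H$ gives
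$$-v^\top Hv=\bar s_j^\top H_-^3\bar s_j\ge\|v\|^3/\|\bar s_j\|\ge13\mu\|v\|^2.$$
One of the steps $\pm rv/\|v\|$ in (c) has $o\le0$, and it changes $f$ by at most $-13\delta/2+\delta/24\le-\delta$. ∎
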